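\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cloc}{C_{\rm loc}}
\newcommand{\BW}{B_{\rm W}^{-1}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[The tolerance in a hybrid Schwarz method]{The tolerance in a hybrid two-level Schwarz method for time-harmonic Maxwell equations: improved exponents and fixed-tolerance variants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Li and Hu proved that their two-level Schwarz preconditioner for edge element Maxwell systems is robust if the eigenvalue tolerance $\rho$ of the coarse space is at most a small multiple of $\kappa^{-\sigma}$, where $\sigma=2-\alpha-\beta+\gamma/2$. Here $\kappa$ is the wave number, and the absorption, the subdomain size and the mesh size are of order $\kappa^{1+\alpha}$, $\kappa^{-\beta}$ and $\kappa^{-1-\gamma}$, with $0\le\alpha\le\beta\le1$. Under their hypotheses, which include a discrete inf-sup condition on the subdomains, we lower $\sigma$ by $(1-\beta)/2$. With generous overlap and suitably flat weights we lower it by $3(1-\beta)/2$, up to a logarithmic factor. For $2\beta<1+\alpha$ and elements of sufficiently high order, an example shows that the latter exponent is the best possible for their energy norm estimate. If the subdomain boundaries are also regular, a tolerance independent of all parameters suffices for two variants, in which the coarse basis is smoothed a logarithmic number of times and its size is not increased.

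\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz polyhedron with outward normal $\mathbf n$. We study the impedance problem
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
&\curl\curl\mathbf E-(\kappa^2+\ii\epsilon)\mathbf E=\mathbf J&&\text{in }\Omega,\\
&(\curl\mathbf E)\times\mathbf n-\ii\kappa\mathbf E_T=\mathbf g&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
with wave number $\kappa$ and absorption $\epsilon\ge0$. The subscript $T$ denotes the tangential component. The problem is discretized by N\'ed\'elec elements of fixed order $p$ on a mesh of size $h$, which gives an operator $A$.

For $\epsilon\sim\kappa^2$, Schwarz methods with a coarse grid were analyzed in \cite{BDGST}. Li and Hu \cite{LH}, building on their work \cite{HL} on the Helmholtz equation, reached absorptions as small as $\epsilon\sim\kappa$. Their preconditioner $B^{-1}$ combines weighted impedance solves on subdomains of size $H$ with a spectral coarse space. This space retains the local Maxwell-harmonic eigenfunctions whose eigenvalues are at least $\rho^2$, so it shrinks as the tolerance $\rho$ grows. They consider the regime
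\begin{equation}\label{eq:regime}
\epsilon\sim\kappa^{1+\alpha},\quad H\sim\kappa^{-\beta},\quad h\sim\kappa^{-1-\gamma},\qquad 0\le\alpha\le\beta\le1,\quad\gamma>0,
\end{equation}
with $\gamma\le1$. Their main theorem \cite[Theorem 5.6]{LH} bounds the norm and the field of values of $B^{-1}A$ through the energy norm estimate
\begin{equation}\label{eq:goal}
\|I-B^{-1}A\|_\kappa\le\tau<1 .
\end{equation}
They obtain it, using a local inf-sup condition (Assumption \ref{as:loc} below), when $\rho\kappa^{\sigma_0}$ is small, where
\[
\sigma_0=2-\alpha-\beta+\gamma/2 .
\]
They also observe that their experiments indicate this tolerance to be too small.

We know of no weaker condition for this method; see \cite{CGSY} for a recent account of the theory for Maxwell equations. Related spectral coarse spaces are analyzed in \cite{MZ} for $H(\curl)$-elliptic problems and in \cite{MASZ} for Helmholtz problems. The Helmholtz results of \cite{HL,MASZ} also need a tolerance that decays like a power of $\kappa$. In this paper we prove three results on the tolerance.

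\smallskip
(1) \emph{Smaller exponents for the same preconditioner} (Theorem \ref{thm:main}). Under the hypotheses of \cite{LH}, the estimate \eqref{eq:goal} holds with $\sigma_0$ replaced by
\[
\sigma_1=\sigma_0-\tfrac12(1-\beta).
\]
If the overlap is generous and the partition of unity is flat (Assumption \ref{as:flat}, met by weights built from $e^{-1/t}$), it holds as soon as $\rho\log^2(e/\rho)\kappa^{\sigma_*}$ is small, where
\[
\sigma_*=\sigma_0-\tfrac32(1-\beta)=\tfrac12(1+\beta+\gamma)-\alpha .
\]
Apart from the logarithm, this condition reads $\rho\lesssim\epsilon\sqrt{hH}/\kappa$.

\smallskip
(2) \emph{Sharpness} (Theorem \ref{thm:sharp}). Let $2\beta<1+\alpha$ and $(p-1)\gamma>2-\alpha-\beta$. We construct decompositions into boxes, with flat weights, for which $\sigma_*$ cannot be lowered. The local inf-sup condition is used here only if $3\beta\ge1+2\alpha$. This is a worst-case statement about \eqref{eq:goal} over admissible weights. It is not a lower bound on iteration counts.

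\smallskip
(3) \emph{Tolerances that do not depend on $\kappa$} (Theorem \ref{thm:fixed} and Corollary \ref{cor:fixed}). Assume the local inf-sup condition, generous overlap, flat weights and regular boundaries (Assumption \ref{as:area}). Keep the coarse space, but let the coarse solver minimize a residual norm. Then the exponent drops to $\beta-\alpha$, up to logarithms. For $\epsilon\sim\kappa$ the tolerance thus depends on $H$ only. If the coarse basis is also smoothed $O(1+\log(1+\kappa/(\epsilon H)))$ times during the set-up, a \emph{fixed} tolerance suffices. These results also hold for $\epsilon=0$, in terms of the stability constant of $A$. A second variant keeps the Galerkin coarse solver and satisfies \eqref{eq:goal} with a fixed tolerance and $O(1+\log\kappa)$ smoothing steps in each iteration.

\smallskip
For $\alpha=0$, $\beta=0.6$ and $\gamma=1/4$, a case tested in \cite{LH}, the exponent $\sigma_0=1.525$ becomes $1.325$ and $0.925$ in (1), and $0.6$ and $0$ in (3).

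The gains have three sources. First, the local errors are driven by boundary data alone, and this costs only the square root of the local stability constant. The resulting factor $(H/h)^{1/2}$ also appears in \cite{FGLL}, for Helmholtz problems with $\kappa H\ll1$ and a modified impedance condition. Second, the residual of a discarded eigenfunction is smaller than its weighted energy by a factor of almost $\kappa H$. This rests on a commutator estimate of the kind used in \cite{GSZ}. Third, for (3) we show that an edge element function with bounded discrete divergence cannot concentrate in a thin layer.

The paper is organized as follows. Section \ref{sec:pre} fixes the notation, and Section \ref{sec:stab} proves two stability results. Section \ref{sec:prec} recalls the preconditioner. Section \ref{sec:conv} contains (1) and (2), and Section \ref{sec:fixed} contains (3).

\section{Preliminary}\label{sec:pre}
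\subsection{Notations}
We write $\|\cdot\|_{s,G}$ for the norm of $H^s(G)$, and $(\cdot,\cdot)_G$ and $\langle\cdot,\cdot\rangle_\Gamma$ for complex $L^2$ products on domains and surfaces. The domain is omitted when it is $\Omega$. The tetrahedral mesh is shape-regular and quasi-uniform. On it, $V_h$ is the first-kind N\'ed\'elec space of order $p$, with interpolation operator $r_h$ \cite{Monk}. The Lagrange space of degree $p$ is $Z_h$, with interpolation operator $I_h$, and $Z_h^0=Z_h\cap H_0^1(\Omega)$. The discrete divergence $\dv_h:V_h\to Z_h^0$ is given by
\[
(\dv_hv,q)=-(v,\nabla q)\qquad\forall q\in Z_h^0 .
\]
Constants, including those hidden in $\lesssim$ and $\sim$, may depend on $\Omega$, $p$, the mesh regularity and the constants in the assumptions. They do not depend on $\kappa,\epsilon,h,H$, or on the parameters $\delta,\ell,\rho,l,m$ introduced later. The following assumption is in force throughout.

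\begin{assumption}
$\kappa\ge1$, $0\le\epsilon\le\kappa^2$ and $\kappa h\lesssim1\lesssim\kappa H$.
\end{assumption}

\subsection{The sesquilinear forms and their basic properties}
Put $k=(\kappa^2+\ii\epsilon)^{1/2}$. For an element $K$, set
\begin{align*}
a^K(v,w)&=(\curl v,\curl w)_K-k^2(v,w)_K-\ii\kappa\langle v_T,w_T\rangle_{\partial K\cap\partial\Omega},\\
\|v\|_{\kappa,K}^2&=\|\curl v\|_{0,K}^2+\kappa^2\|v\|_{0,K}^2+\kappa\|v_T\|_{0,\partial K\cap\partial\Omega}^2 .
\end{align*}
Then $|a^K(v,w)|\le\sqrt2\|v\|_{\kappa,K}\|w\|_{\kappa,K}$, and finite element functions satisfy
\begin{equation}\label{eq:inv}
\|v\|_{\kappa,K}\lesssim h^{-1}\|v\|_{0,K},\qquad\|v_T\|_{0,\partial K}\lesssim h^{-1/2}\|v\|_{0,K}.
\end{equation}
For a union of elements $G$, let $V_h(G)=V_h|_G$, $\|v\|_{\kappa,G}^2=\sum_{K\subset G}\|v\|_{\kappa,K}^2$ and
\begin{align*}
a_G(v,w)&=\sum_{K\subset G}a^K(v,w)-\ii\kappa\langle v_T,w_T\rangle_{\partial G\setminus\partial\Omega},\\
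\|v\|_{\imp,G}^2&=\|v\|_{\kappa,G}^2+\kappa\|v_T\|_{0,\partial G\setminus\partial\Omega}^2 .
\end{align*}
The form of \eqref{eq:pde} is $a=a_\Omega$, and $A:V_h\to V_h$ is defined by $(Av,w)=a(v,w)$. The energy norm and the induced operator norm are both written $\|\cdot\|_\kappa$.

Let $C(G)\in(0,\infty]$ be the best constant in
\[
\|v\|_{\imp,G}\le C(G)\sup_{0\ne w\in V_h(G)}\frac{|a_G(v,w)|}{\|w\|_{\imp,G}},\qquad v\in V_h(G).
\]
The adjoint problem has the same constant. For $\epsilon>0$, taking real and imaginary parts gives
\begin{equation}\label{eq:coer}
\|v\|_{\imp,G}^2\le\frac{3\kappa^2}{\epsilon}|a_G(v,v)|,\qquad\text{hence}\quad C(G)\le\frac{3\kappa^2}\epsilon .
\end{equation}

\section{Stability results for edge element functions}\label{sec:stab}
We begin with problems that have boundary data only.

\begin{lemma}\label{lem:sqrt}
Let $C(G)<\infty$. If $u\in V_h(G)$ satisfies $|a_G(u,w)|\le M\|w_T\|_{0,\partial G}$ for all $w\in V_h(G)$, then $\|u\|_{\imp,G}\le(C(G)/\kappa)^{1/2}M$.
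\end{lemma}
\begin{proof}
Let $z\in V_h(G)$ solve $a_G(w,z)=(w,u)_{\imp,G}$ for all $w\in V_h(G)$. Then $\|z\|_{\imp,G}\le C(G)\|u\|_{\imp,G}$. The choice $w=z$ gives
\[
\kappa\|z_T\|_{0,\partial G}^2\le|\operatorname{Im}a_G(z,z)|\le C(G)\|u\|_{\imp,G}^2 .
\]
The choice $w=u$ gives $\|u\|_{\imp,G}^2\le M\|z_T\|_{0,\partial G}$. The claim follows.
\end{proof}

The next result is needed only in Section \ref{sec:fixed}. Its proof uses four known facts, for a Lipschitz domain $\Omega$ with connected boundary.
\begin{itemize}
\item[(F1)] Each $v\in H(\curl;\Omega)$ can be written as $v=\Phi_0+\nabla\varphi_0$, with $\varphi_0\in H^1(\Omega)$, $\|\Phi_0\|_1\lesssim\|\curl v\|_0+\|v\|_0$ and $\|\Phi_0\|_0\lesssim\|v\|_0$. This follows from the homotopy formula in \cite[Section 4]{CM}, whose operators have order $-1$.
\item[(F2)] There is one extension operator that is bounded from $H^s(\Omega)$ to $H^s(\mathbb R^3)$ for $s=-1,0,1$ \cite{Ry}.
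\item[(F3)] If $\varphi\in H^1(\Omega)$ is harmonic, then $\|\varphi\|_{3/2}+\|\mathcal N(\nabla\varphi)\|_{0,\partial\Omega}\lesssim\|\varphi\|_{1,\partial\Omega}$, where $\mathcal N$ is the nontangential maximal function \cite[Section 5]{JK}. By Carleson's inequality, it follows that $\int_\Omega|\nabla\varphi|^2d\mu\lesssim\|\varphi\|_{1,\partial\Omega}^2$ whenever $\mu(B(x,t))\lesssim t^2$ for all $x\in\partial\Omega$ and $t>0$.
\item[(F4)] If $\mu(B(x,t))\lesssim t^2$ for all balls, then $\int|f|\,d\mu\lesssim\|\nabla f\|_{L^1}$ for $f\in C_c^1(\mathbb R^3)$ \cite{MeZi}.
\end{itemize}

\begin{theorem}\label{thm:layer}
Let $\partial\Omega$ be connected, and let $\Sigma\subset\Omega$ satisfy
\begin{equation}\label{eq:thin}
|\Sigma\cap B(x,t)|\lesssim ht^2\qquad\text{for all }x\in\mathbb R^3,\ 0<t\le\kappa^{-1}.
\end{equation}
Then $(\kappa/h)^{1/2}\|v\|_{0,\Sigma}\lesssim\|v\|_\kappa+\|\dv_hv\|_0$ for all $v\in V_h$.
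\end{theorem}
\begin{proof}
Put $M=\|v\|_\kappa+\|\dv_hv\|_0$. We split $v$ into an $H^1$ field, the gradient of a harmonic function, and a small remainder.

By (F1), $v=\Phi_0+\nabla\varphi_0$ with $\|\Phi_0\|_1+\kappa\|\Phi_0\|_0\lesssim M$. The function $\varphi_0$ is elementwise $H^2$, so $q_h=I_h\varphi_0$ is defined. The curl-free N\'ed\'elec functions on $K$ are the gradients of polynomials of degree at most $p$. By scaling, some such polynomial $\pi$ satisfies $|v-\nabla\pi|_{1,K}\lesssim\|\curl v\|_{0,K}$. Hence $e_0=\nabla(\varphi_0-q_h)$ obeys
\[
h^{-1}\|e_0\|_{0,K}+|e_0|_{1,K}\lesssim|\varphi_0-\pi|_{2,K}\lesssim\|\curl v\|_{0,K}+|\Phi_0|_{1,K}.
\]
We obtain
\[
v=\Phi_0+\nabla q_h+e_0,\qquad\|e_0\|_0+h^{1/2}\|e_0\|_{0,\partial\Omega}\lesssim hM,\qquad\kappa\|\nabla q_h\|_0\lesssim M .
\]

Let $F=-\dv_h\nabla q_h$. For $q\in Z_h^0$ we have $(F,q)=(\dv\Phi_0-\dv_hv,q)-(e_0,\nabla q)$, so an inverse estimate gives $\|F\|_0\lesssim M$. The $L^2$ projection onto $Z_h^0$ is $H_0^1$-stable, so $\|F\|_{-1}\lesssim\|\nabla q_h\|_0\lesssim M/\kappa$. Extend $F$ by (F2), multiply by a fixed cut-off function and take the Newton potential. This gives $\varphi_1$ with $-\Delta\varphi_1=F$ in $\Omega$ and $\|\varphi_1\|_2+\kappa\|\varphi_1\|_1\lesssim M$. By the multiplicative trace inequality, $\Phi=\Phi_0+\nabla\varphi_1$ satisfies
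\[
\|\Phi\|_1+\kappa\|\Phi\|_0+\kappa^{1/2}\|\Phi\|_{0,\partial\Omega}\lesssim M .
\]

Let $\varphi_2$ be the harmonic function with boundary values $q_h-\varphi_1$. After adding a constant to $q_h$, it has mean zero. Dirichlet's principle and Poincar\'e's inequality give $\|\varphi_2\|_1\lesssim M/\kappa$. The surface gradient of $\varphi_2$ is $(v-\Phi-e_0)_T$, so
\[
\|\varphi_2\|_{1,\partial\Omega}\lesssim\kappa^{-1/2}M .
\]
By construction, $q_h$ is the Galerkin approximation of $\varphi_1+\varphi_2$ for the Laplacian, with exact boundary values. The Scott--Zhang interpolant \cite{SZ} has the same boundary values. Comparing with it and using (F3), we get
\[
\|\nabla(\varphi_1+\varphi_2-q_h)\|_0\lesssim h\|\varphi_1\|_2+h^{1/2}\|\varphi_2\|_{3/2}\lesssim(h/\kappa)^{1/2}M .
\]
Thus $\|v-\Phi-\nabla\varphi_2\|_0\lesssim(h/\kappa)^{1/2}M$.

It remains to prove $\int(|\Phi|^2+|\nabla\varphi_2|^2)\,d\mu\lesssim M^2/\kappa$ for $d\mu=h^{-1}1_\Sigma\,dx$. The restriction of $\mu$ to a ball of radius $1/\kappa$ satisfies the hypothesis of (F4). Extend $\Phi$ by (F2), and apply (F4), by density, to $|\Phi|^2$ times each member of a partition of unity of scale $1/\kappa$. Summation gives
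\[
\int|\Phi|^2d\mu\lesssim\kappa\|\Phi\|_0^2+\|\Phi\|_0\|\Phi\|_1\lesssim M^2/\kappa .
\]
Next let $U=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le1/\kappa\}$. For $t>1/\kappa$, the set $U\cap B(x,t)$ is covered by $O((\kappa t)^2)$ balls of radius $1/\kappa$. So $\mu|_U$ satisfies the hypothesis of (F3), and $\int_U|\nabla\varphi_2|^2d\mu\lesssim M^2/\kappa$. For $x\in\Omega\setminus U$, the mean value property gives $|\nabla\varphi_2(x)|^2\lesssim\kappa^3\|\nabla\varphi_2\|_{0,B(x,1/\kappa)}^2$. By Fubini's theorem and \eqref{eq:thin}, the integral over $\Omega\setminus U$ is therefore $\lesssim\kappa\|\nabla\varphi_2\|_0^2\lesssim M^2/\kappa$.
\end{proof}

\section{The hybrid Schwarz preconditioner}\label{sec:prec}
The constructions in the first two subsections are those of \cite{LH}.

\subsection{One-level preconditioner}
Let $\Omega_1,\dots,\Omega_N$ be overlapping Lipschitz polyhedra of diameter $\lesssim H$ that are unions of elements and cover $\Omega$. Let $\Gamma_l$ be the closure of $\partial\Omega_l\setminus\partial\Omega$. Write $a_l=a_{\Omega_l}$, $\|\cdot\|_{\imp,l}=\|\cdot\|_{\imp,\Omega_l}$ and $\Cloc=\max_lC(\Omega_l)$.

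\begin{assumption}[Finite covering]\label{as:cover}
Each subdomain meets a bounded number of others.
\end{assumption}

\begin{assumption}[Local stability]\label{as:loc}
$\Cloc\lesssim\kappa H$.
\end{assumption}

Assumption \ref{as:cover} is in force from now on. Assumption \ref{as:loc} is the bound of \cite[Corollary 3.7]{LH}, derived there for star-shaped subdomains and fine enough meshes, on which the main theorem of that paper relies. By \eqref{eq:coer}, it holds automatically if $\epsilon\gtrsim\kappa/H$.

Let $R_l:V_h\to V_h(\Omega_l)$ be the restriction. Let $E_l:V_h(\Omega_l)\to V_h$ keep the moment degrees of freedom in $\overline\Omega_l$ and set the others to zero. Denote by $O_l$ the union of the elements outside $\Omega_l$ that touch $\Gamma_l$. The sets $\widetilde\Omega_l=\Omega_l\cup O_l$ have bounded overlap, and $E_lw$ vanishes outside $\widetilde\Omega_l$. On $O_l$ it is determined by the degrees of freedom on $\Gamma_l$, so scaling gives
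\begin{equation}\label{eq:ext}
\|E_lw\|_{0,O_l}\lesssim h^{1/2}\|w_T\|_{0,\Gamma_l}.
\end{equation}

Let $\mathcal I_h$ be either $r_h$ or the point-value interpolation of \cite[Appendix A]{LH}. Both are curl-conforming elementwise projections that are bounded in the maximum norm. For a real Lipschitz function $\omega$, put $D_\omega v=\mathcal I_h(\omega v)$. If $\omega$ vanishes in $\Omega\setminus\Omega_l$ and $v\in V_h(\Omega_l)$, then $D_\omega v$ has zero tangential trace on $\Gamma_l$, and we extend it by zero.

Take Lipschitz functions $\chi_l\ge0$ that vanish in $\Omega\setminus\Omega_l$, with $\sum_l\chi_l=1$ and $|\nabla\chi_l|\lesssim\delta^{-1}$, where $\delta$ is the overlap. Put $D_l=D_{\chi_l}$, so that $\sum_lD_lR_l=I$. With $A_l$ the operator of $a_l$ and $E_l^*$ the $L^2$ adjoint of $E_l$, the one-level preconditioner is
\[
\BW=\sum_lD_lA_l^{-1}E_l^* .
\]

\subsection{The adaptive coarse space}
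The discrete Maxwell-harmonic space is
\[
V_h^\partial(\Omega_l)=\{u\in V_h(\Omega_l):\ a_l(u,w)=0\text{ for all }w\in V_h(\Omega_l)\text{ with }w_T|_{\Gamma_l}=0\}.
\]
It consists of the discrete solutions generated by impedance data on $\Gamma_l$. In this space consider the eigenvalue problem
\[
(D_l\xi,D_lw)_\kappa=\lambda(\xi,w)_{\imp,l}\qquad\forall w\in V_h^\partial(\Omega_l).
\]
For $\rho\in(0,1)$, let $V_{0,l}$ be the span of the eigenfunctions with $\lambda\ge\rho^2$, and let $\Pi_l$ be the $(\cdot,\cdot)_{\imp,l}$-orthogonal projection onto it. Then
\begin{equation}\label{eq:eig}
\|D_lu\|_\kappa\le\rho\|u\|_{\imp,l}\ \text{ if }\Pi_lu=0,\qquad\|D_lu\|_\kappa\ge\rho\|u\|_{\imp,l}\ \text{ if }\Pi_lu=u,
\end{equation}
for $u\in V_h^\partial(\Omega_l)$. The coarse space is $V_0=\sum_lD_lV_{0,l}$. For $\epsilon>0$, define $Q_0r\in V_0$ by $a(Q_0r,y)=(r,y)$ for all $y\in V_0$, and put $P_0=Q_0A$. The preconditioner is
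\[
B^{-1}=(I-P_0)\BW+Q_0 .
\]

Let $S_l=A_l^{-1}E_l^*A-R_l$. For $v\in V_h$ and $w\in V_h(\Omega_l)$,
\begin{equation}\label{eq:S}
a_l(S_lv,w)=\sum_{K\subset O_l}a^K(v,E_lw)+\ii\kappa\langle v_T,w_T\rangle_{\Gamma_l},
\end{equation}
so $S_lv\in V_h^\partial(\Omega_l)$. For a family $u=(u_l)$, write $Du=\sum_lD_lu_l$, $\Pi u=(\Pi_lu_l)$ and $\|u\|_\imp^2=\sum_l\|u_l\|_{\imp,l}^2$. Put $Sv=(S_lv)$ and
\[
T_0=D\Pi S,\qquad T_1=D(I-\Pi)S .
\]
Since $T_0$ maps into $V_0$, we have, as in \cite{HL,LH},
\begin{equation}\label{eq:id}
\BW A=I+T_0+T_1,\qquad B^{-1}A-I=(I-P_0)DS=(I-P_0)T_1 .
\end{equation}

\subsection{Flat weights}
Put $\psi_l=\min\{1,\operatorname{dist}(\cdot,\Omega\setminus\Omega_l)/\delta\}$ and
\[
\Lambda=\log^2(e/\rho).
\]
Let $\ell\in[0,\delta]$ be a number such that
\begin{equation}\label{eq:flat}
\ell\,|\nabla\chi_l|\le\chi_l+\rho\psi_l\qquad\text{a.e. in }\Omega,\text{ for all }l .
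\end{equation}
The value $\ell=0$ is always allowed.

\begin{assumption}[Generous overlap and flat weights]\label{as:flat}
$\delta\sim H$, and \eqref{eq:flat} holds with $\ell\sim H/\Lambda$.
\end{assumption}

With generous overlap, one partition of unity satisfies this for every $\rho$.

\begin{lemma}\label{lem:flat}
Suppose that $\delta\sim H$ and $\max_l\psi_l\equiv1$. Let $f(t)=e^{-1/t}$ for $t>0$, and $f(t)=0$ otherwise. Then the weights $\chi_l=f(\psi_l)/\sum_jf(\psi_j)$ satisfy Assumption \ref{as:flat}.
\end{lemma}
\begin{proof}
The denominator is $\sim1$, and its gradient is $O(1/\delta)$. So it suffices to show $f'(t)\lesssim\Lambda f(t)+\rho t$ for $0<t\le1$. If $1/t\le2\log(e/\rho)$, then $f'(t)=t^{-2}f(t)\le4\Lambda f(t)$. Otherwise $e^{-1/(2t)}\le\rho$, and $f'(t)\le\rho t\cdot t^{-3}e^{-1/(2t)}\lesssim\rho t$.
\end{proof}

\section{The main convergence results}\label{sec:conv}
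\subsection{Some auxiliary results}
For a weight $\omega$, write $\omega_K=\max_K\omega$ and $g_K(\omega)=\|\nabla\omega\|_{L^\infty(K)}$. On $K$ we have $(D_\omega-\omega_K)u=\mathcal I_h((\omega-\omega_K)u)$. Together with \eqref{eq:inv}, this gives
\begin{equation}\label{eq:freeze}
\|(D_\omega-\omega_K)u\|_{\kappa,K}\lesssim h^{-1}\|(D_\omega-\omega_K)u\|_{0,K}\lesssim g_K(\omega)\|u\|_{0,K}\le\frac{g_K(\omega)}\kappa\|u\|_{\kappa,K}.
\end{equation}
The commutator $c_\omega^K(u,\phi)=a^K(D_\omega u,\phi)-a^K(u,D_\omega\phi)$ does not change if $D_\omega$ is replaced by $D_\omega-\omega_K$. Therefore
\begin{equation}\label{eq:comm}
\begin{aligned}
|c_\omega^K(u,\phi)|&\lesssim g_K(\omega)\big(\|u\|_{0,K}\|\phi\|_{\kappa,K}+\|u\|_{\kappa,K}\|\phi\|_{0,K}\big)\\
&\lesssim\kappa^{-1}g_K(\omega)\|u\|_{\kappa,K}\|\phi\|_{\kappa,K}.
\end{aligned}
\end{equation}
If $u\in V_h^\partial(\Omega_l)$ and $\omega$ vanishes in $\Omega\setminus\Omega_l$, then $a_l(u,D_\omega\phi)=0$, and so
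\begin{equation}\label{eq:harm}
a(D_\omega u,\phi)=\sum_{K\subset\Omega_l}c_\omega^K(u,\phi)\qquad\forall\phi\in V_h .
\end{equation}
Define
\[
W_l(u)^2=\sum_{K\subset\Omega_l}(\chi_{l,K}+\rho)^2\|u\|_{\kappa,K}^2 .
\]

\begin{lemma}\label{lem:res}
{\rm(1)} There is $c_0>0$ such that, if $h\le c_0\ell$, every $u\in V_h(\Omega_l)$ satisfies
\begin{equation}\label{eq:W}
W_l(u)\lesssim\big(1+(\kappa\ell)^{-1}\big)\big(\|D_lu\|_\kappa+\rho\|u\|_{\kappa,\Omega_l}\big).
\end{equation}
{\rm(2)} For every $\ell$ satisfying \eqref{eq:flat}, all $u\in V_h^\partial(\Omega_l)$ and all $\phi\in V_h$,
\begin{equation}\label{eq:res}
|a(D_l(I-\Pi_l)u,\phi)|\lesssim\frac\rho{1+\kappa\ell}\|u\|_{\imp,l}\|\phi\|_{\kappa,\Omega_l}.
\end{equation}
\end{lemma}
\begin{proof}
(1) Put $t_K=\chi_{l,K}+\rho$, so that $g_K(\chi_l)\le t_K/\ell$. By \eqref{eq:freeze},
\begin{align*}
t_K\|u\|_{0,K}&\le\|D_lu\|_{0,K}+\rho\|u\|_{0,K}+Ch\ell^{-1}t_K\|u\|_{0,K},\\
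t_K\|u\|_{\kappa,K}&\le\|D_lu\|_{\kappa,K}+\rho\|u\|_{\kappa,K}+C\ell^{-1}t_K\|u\|_{0,K}.
\end{align*}
For small $c_0$ the last term of the first line can be absorbed. Insert the result into the second line, square and sum over $K$.

(2) Let $u'=(I-\Pi_l)u$, so that $\|u'\|_{\imp,l}\le\|u\|_{\imp,l}$. If $h>c_0\ell$ or $\kappa\ell<1$, then $\kappa\ell\lesssim1$, and \eqref{eq:res} follows from continuity and \eqref{eq:eig}. Otherwise \eqref{eq:comm} and \eqref{eq:harm} give
\[
|a(D_lu',\phi)|\lesssim(\kappa\ell)^{-1}W_l(u')\|\phi\|_{\kappa,\Omega_l},
\]
while \eqref{eq:W} and \eqref{eq:eig} give $W_l(u')\lesssim\rho\|u\|_{\imp,l}$.
\end{proof}

The next lemma replaces the factor $\Cloc$ in \cite[Lemma 5.4]{LH} by its square root.

\begin{lemma}\label{lem:S}
If $\Cloc<\infty$, then $\|Sv\|_\imp\lesssim(\Cloc/(\kappa h))^{1/2}\|v\|_\kappa$ for all $v\in V_h$.
\end{lemma}
\begin{proof}
By \eqref{eq:inv} and \eqref{eq:ext}, both terms on the right of \eqref{eq:S} are bounded by $Ch^{-1/2}\|v\|_{\kappa,\widetilde\Omega_l}\|w_T\|_{0,\Gamma_l}$. Apply Lemma \ref{lem:sqrt}, square and sum over $l$.
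\end{proof}

\subsection{Convergence analysis of the preconditioner}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, and let $\ell$ satisfy \eqref{eq:flat}. Then
\begin{equation}\label{eq:main}
\|I-B^{-1}A\|_\kappa\lesssim\rho\Big(1+\frac{\kappa^2}{\epsilon(1+\kappa\ell)}\Big)\Big(\frac{\Cloc}{\kappa h}\Big)^{1/2}.
\end{equation}
Suppose in addition that \eqref{eq:regime} and Assumption \ref{as:loc} hold, and let $\tau\in(0,1)$. Then there is $C_0=C_0(\tau)>0$ such that \eqref{eq:goal} holds in each of the following cases:
\begin{itemize}
\item[(i)] $\rho\kappa^{\sigma_1}\le C_0$;
\item[(ii)] Assumption \ref{as:flat} holds and $\rho\log^2(e/\rho)\,\kappa^{\sigma_*}\le C_0$.
\end{itemize}
In particular, in these cases every $v\in V_h$ satisfies
\[
\|B^{-1}Av\|_\kappa\le(1+\tau)\|v\|_\kappa,\qquad|(v,B^{-1}Av)_\kappa|\ge(1-\tau)\|v\|_\kappa^2 .
\]
\end{theorem}
\begin{proof}
Let $w=T_1v$. By \eqref{eq:eig} and finite covering, $\|w\|_\kappa\lesssim\rho\|Sv\|_\imp$. By \eqref{eq:coer}, the definition of $P_0$ and \eqref{eq:res},
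\[
\|P_0w\|_\kappa^2\le\frac{3\kappa^2}\epsilon|a(w,P_0w)|\lesssim\frac{\kappa^2}\epsilon\,\frac\rho{1+\kappa\ell}\,\|Sv\|_\imp\|P_0w\|_\kappa .
\]
Now \eqref{eq:main} follows from \eqref{eq:id} and Lemma \ref{lem:S}.

Under the additional hypotheses, the last factor in \eqref{eq:main} is $\lesssim(H/h)^{1/2}\sim\kappa^{(1-\beta+\gamma)/2}$. The middle factor is always $\lesssim\kappa^{1-\alpha}$. Under Assumption \ref{as:flat} it is $\lesssim\Lambda\kappa^{\beta-\alpha}$. The exponents add up to $\sigma_1$ and $\sigma_*$ respectively.
\end{proof}

\begin{corollary}[GMRES convergence]\label{cor:gmres}
In cases {\rm(i)} and {\rm(ii)}, the residuals of left-preconditioned GMRES in the energy inner product satisfy $\|r^j\|_\kappa\le\tau^j\|r^0\|_\kappa$.
\end{corollary}
\begin{proof}
As in \cite{MASZ}, compare with the residual polynomial $(1-z)^j$.
\end{proof}

\subsection{Sharpness of the exponent}
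Assume \eqref{eq:regime} with $\beta<1$. Let $\Omega$ be a cube, meshed by cutting the cells of a uniform Cartesian grid into tetrahedra. Partition $\Omega$ into cubes of side $20R$, where $R\sim H$ is a multiple of the grid spacing. Enlarge each cube by $\delta=2R$ within $\Omega$, and take the weights of Lemma \ref{lem:flat}.

Place the origin at the centre of the cube that generates $\Omega_1$, and put $G_j=(-jR,jR)^3$. No other subdomain meets $\overline G_5$. Now add two subdomains, numbered $2$ and $3$:
\begin{align*}
\Omega_2&=G_2,&\chi_2(x)&=\eta(x/R),\\
\Omega_3&=G_3,&\chi_3(x)&=t\rho\,(2+x_1/R)\,\eta(x/R).
\end{align*}
Here $\eta(\xi)=f(1-|\xi|^2)$, with $f$ as in Lemma \ref{lem:flat}, and $t\in(0,1/10)$. Replace $\chi_1$ by $\chi_1-\chi_2-\chi_3$.

The two new weights are supported in $\overline G_1$, where $\chi_1,\psi_2,\psi_3\ge1/2$. So the bound on $f'$ in the proof of Lemma \ref{lem:flat} shows that Assumption \ref{as:flat} still holds. By \eqref{eq:freeze}, $\|D_3u\|_\kappa\le Ct\rho\|u\|_{\kappa,G_1}$. We fix $t$ with $Ct<1$. Then $V_{0,3}=\{0\}$.

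\begin{theorem}\label{thm:sharp}
Consider this decomposition, with $(p-1)\gamma>2-\alpha-\beta$ and $\rho=\kappa^{-s}$ for a fixed $s$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $2\beta<1+\alpha$, $s>\beta-\alpha$, and Assumption \ref{as:loc} is satisfied;
\item[(b)] $3\beta<1+2\alpha$ and $s>2(\beta-\alpha)$.
\end{itemize}
Then, for all sufficiently large $\kappa$,
\[
\|I-B^{-1}A\|_\kappa\gtrsim\rho\kappa^{\sigma_*}.
\]
In both cases every $s$ slightly smaller than $\sigma_*$ is allowed, and for such $s$ we have $\|B^{-1}A\|_\kappa\to\infty$.
\end{theorem}
\begin{proof}
We produce a wave in $\Omega_3$ that the coarse space discards, and show that it excites a near-resonance of the coarse problem in $\Omega_2$. Put
\[
\nu=\frac\kappa{\epsilon H},\qquad b=1+\frac{C(\Omega_1)}{\kappa H},\qquad L=\kappa H^{3/2},\qquad\vartheta=\frac{\kappa^2}\epsilon(\kappa h)^{p-1}.
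\]
We have $\nu\sim\kappa^{\beta-\alpha}\gtrsim1$. In case (a) $b\lesssim1$, and in case (b) $b\lesssim\nu$ by \eqref{eq:coer}. In both cases $\kappa\ell\to\infty$ and
\begin{equation}\label{eq:small}
\frac{b\nu}{\kappa H}+b\nu\rho+\nu\rho\Lambda+\kappa H\vartheta\to0\qquad(\kappa\to\infty).
\end{equation}

\emph{Step 1: discrete plane waves.} The fields $U=e^{\ii kx_1}\mathbf e_2$ and $U^*=e^{\ii\bar kx_1}\mathbf e_2$ solve the homogeneous equation and its adjoint. Define $u,u^*\in V_h(G_3)$ by
\[
a_3(u-U,\phi)=0=a_3(\phi,u^*-U^*)\qquad\forall\phi\in V_h(G_3).
\]
Thus $a_3(u,\phi)=a_3(\phi,u^*)=0$ whenever $\phi_T=0$ on $\Gamma_3$. Since $H|\operatorname{Im}k|\lesssim1/\nu$, both waves are bounded on $G_3$, and $\|U-U^*\|_{\kappa,G_3}\lesssim L/\nu$. C\'ea's lemma, \eqref{eq:coer} and the interpolation estimates for $r_h$ give
\[
\|u-r_hU\|_{\imp,3}+\|u^*-r_hU^*\|_{\imp,3}\lesssim\kappa h\,\vartheta L .
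\]
With \eqref{eq:inv} and \eqref{eq:small}, this implies
\begin{equation}\label{eq:uu}
\|u\|_{\imp,2}+\|u^*\|_{\kappa,G_2}\lesssim L,\qquad\|u-u^*\|_{\kappa,G_2}\lesssim L/\nu .
\end{equation}

\emph{Step 2: an input of small energy that generates $u$.} Let $Y\subset V_h$ consist of the functions whose nonzero moments all lie on $\Gamma_3$. For $v,\phi\in Y$, put
\[
d(v,\phi)=\sum_{K\subset O_3}a^K(v,\phi)+\ii\kappa\langle v_T,\phi_T\rangle_{\Gamma_3}.
\]
An element of $O_3$ with a face on $\Gamma_3$ meets $\overline G_3$ only in that face. Hence Lemma \ref{lem:app}, \eqref{eq:ext} and $\kappa h\to0$ give
\[
\operatorname{Re}d(v,v)\ge(ch^{-1}-C\kappa^2h)\|v_T\|_{0,\Gamma_3}^2\gtrsim h^{-1}\|v_T\|_{0,\Gamma_3}^2 .
\]
Let $g=(\curl U)\times\mathbf n-\ii\kappa U_T$ on $\Gamma_3$, so that $\|g\|_{0,\Gamma_3}\lesssim\kappa H$. There is $v\in Y$ with $d(v,\phi)=\langle g,\phi_T\rangle_{\Gamma_3}$ for all $\phi\in Y$, and
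\begin{equation}\label{eq:v}
\|v\|_\kappa\lesssim h^{-1/2}\|v_T\|_{0,\Gamma_3}\lesssim h^{1/2}\kappa H=(h/H)^{1/2}L .
\end{equation}
By \eqref{eq:S}, $S_3v=u$, and $S_lv=0$ for $l\ne3$. Put $w=D_3u$, so that $\|w\|_\kappa\lesssim\rho L$. By \eqref{eq:id},
\[
e:=(B^{-1}A-I)v=w-P_0w .
\]

\emph{Step 3: $w$ is coupled to $z^*=D_2u^*$.} Write
\[
w-\chi_3U=D_3(u-r_hU)+\mathcal I_h(\chi_3(r_hU-U))+(\mathcal I_h-I)(\chi_3U).
\]
The operator $\mathcal I_h$ is bounded in the maximum norm and reproduces polynomials of degree $p-1$. So the last two terms have energy norm $O(\rho(\kappa h)^{p-1}L)$, and $\|w-\chi_3U\|_\kappa\lesssim\rho\vartheta L$. In the same way, $\|z^*-\chi_2U^*\|_\kappa\lesssim\vartheta L$. A direct computation gives
\[
a(\chi_3U,\chi_2U^*)=2\ii k\int\chi_3\partial_1\chi_2+\int(\partial_1\chi_2\,\partial_1\chi_3+\partial_3\chi_2\,\partial_3\chi_3).
\]
Here $\int\chi_3\partial_1\chi_2=-\frac12t\rho R^2\int\eta^2$, and the last integral is $O(\rho H)$. Since $\kappa H^2=L^2/(\kappa H)$, \eqref{eq:small} yields
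\begin{equation}\label{eq:couple}
|a(w,z^*)|\gtrsim\frac{\rho L^2}{\kappa H}.
\end{equation}

\emph{Step 4: $z^*$ is almost $a$-orthogonal to $V_0$.} Let $y=\sum_lD_ly_l$ with $y_l\in V_{0,l}$. As $y_3=0$, on $G_2$ we have
\[
y=y_1+D_2\tilde y-D_3y_1,\qquad\tilde y=y_2-y_1\in V_h^\partial(\Omega_2).
\]
In particular, $y=y_1$ on $G_2\setminus G_1$. Let $\zeta=1$ on $G_1$, $\zeta=0$ outside $G_2$ and $|\nabla\zeta|\lesssim1/H$. By \eqref{eq:comm}, \eqref{eq:harm} and the definition of $C(\Omega_1)$,
\[
\|y_1\|_{\kappa,G_1}\le\|D_\zeta y_1\|_{\imp,1}\lesssim\frac{C(\Omega_1)}{\kappa H}\|y_1\|_{\kappa,G_2\setminus G_1}.
\]
Hence $\|y_1\|_{\kappa,G_2}\lesssim b\|y\|_\kappa$, and therefore $\|D_2y_2\|_\kappa\lesssim b\|y\|_\kappa$. By \eqref{eq:W} and \eqref{eq:eig}, $W_2(y_2)\lesssim\|D_2y_2\|_\kappa$. Consequently $W_2(\tilde y)\lesssim b\|y\|_\kappa$.

We test the three parts of $y$ with $z^*$. First, $a_1(y_1,z^*)=0$. Second, \eqref{eq:comm} and \eqref{eq:harm} give
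\[
|a(D_3y_1,z^*)|\lesssim\rho b(\kappa H)^{-1}L\|y\|_\kappa .
\]
For the remaining part we use a discrete form of the Caccioppoli identity (compare \cite{MAS}). Since $a_2(\tilde y,D_2^2u^*)=a_2(D_2^2\tilde y,u^*)=0$,
\[
2a(D_2\tilde y,z^*)=\sum_{K\subset G_2}\big[2a^K(D_2\tilde y,D_2u^*)-a^K(D_2^2\tilde y,u^*)-a^K(\tilde y,D_2^2u^*)\big].
\]
Each bracket is unchanged if $D_2$ is replaced by $D_2-\chi_{2,K}$. By \eqref{eq:freeze}, it is thus at most $C\kappa^{-2}g_K(\chi_2)^2\|\tilde y\|_{\kappa,K}\|u^*\|_{\kappa,K}$. Moreover $g_K(\chi_2)^2\lesssim\chi_{2,K}/H^2$, because $|\nabla\eta|^2\lesssim\eta$. So the sum is $\lesssim(\kappa H)^{-2}W_2(\tilde y)L$. Altogether, uniformly in $y\in V_0$,
\begin{equation}\label{eq:orth}
|a(y,z^*)|\lesssim\frac b{\kappa H}\Big(\rho+\frac1{\kappa H}\Big)L\|y\|_\kappa=o(1)\frac L{\nu\kappa H}\|y\|_\kappa .
\end{equation}

\emph{Step 5: $z^*$ acts like a coarse test function.} Let $z=D_2\Pi_2(u|_{G_2})\in V_0$. We claim that
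\begin{equation}\label{eq:zz}
|a(\phi,z-z^*)|\lesssim\frac L{\nu\kappa H}\|\phi\|_\kappa\qquad\forall\phi\in V_h .
\end{equation}
Note that $\epsilon/\kappa^2=1/(\nu\kappa H)$. Also, $a(\phi,\xi)=\overline{a(\xi,\phi)}-2\ii\epsilon(\phi,\xi)$ when one of the two arguments is supported in $\overline G_1$. Write
\[
z-z^*=-D_2(I-\Pi_2)u+D_2(u-u^*).
\]
By \eqref{eq:res} and \eqref{eq:uu}, the first term contributes at most $C\rho((\kappa\ell)^{-1}+\epsilon/\kappa^2)L\|\phi\|_\kappa$. By \eqref{eq:small}, this is within the claimed bound. For the second term, \eqref{eq:comm} and \eqref{eq:uu} give
\[
a(\phi,D_2(u-u^*))=a_3(D_2\phi,u-u^*)+O\big(L\|\phi\|_\kappa/(\nu\kappa H)\big).
\]
Finally, $a_3(D_2\phi,u^*)=0$ and $a_3(D_2\phi,u)=-2\ii\epsilon(D_2\phi,u)_{G_3}$. This proves \eqref{eq:zz}.

\emph{Step 6: conclusion.} Galerkin orthogonality gives $a(e,z)=0$, so
\[
a(w,z^*)=a(P_0w,z^*)+a(e,z^*-z).
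\]
Insert \eqref{eq:couple}--\eqref{eq:zz} and $\|P_0w\|_\kappa\le\|e\|_\kappa+C\rho L$. This gives $\nu\rho L\lesssim\|e\|_\kappa+o(1)\rho L$, hence $\|e\|_\kappa\gtrsim\nu\rho L$. By \eqref{eq:v},
\[
\|e\|_\kappa/\|v\|_\kappa\gtrsim\rho\,\nu(H/h)^{1/2}\sim\rho\kappa^{\sigma_*}.
\]
The last assertion holds because $\sigma_*=\beta-\alpha+(1-\beta+\gamma)/2$ exceeds the lower limit for $s$ in both cases.
\end{proof}

\begin{remark}
For $\alpha=\beta<1$, Assumption \ref{as:loc} holds automatically, so neither the upper nor the lower bound needs a stability hypothesis. The weight $\chi_3$ depends on $\rho$, so a particular partition of unity may allow a larger tolerance. We do not know whether $\sigma_*$ is optimal for $2\beta\ge1+\alpha$, or whether $\sigma_1$ is optimal for general weights.
\end{remark}

\section{Preconditioners with a fixed tolerance}\label{sec:fixed}
In this section Assumptions \ref{as:loc} and \ref{as:flat} hold, together with the following one. We do not require \eqref{eq:regime}.

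\begin{assumption}[Regular boundaries]\label{as:area}
The boundary $\partial\Omega$ is connected, and the part of $\bigcup_l\Gamma_l$ in any ball of radius $t\le H$ has area $\lesssim t^2$.
\end{assumption}

The area bound holds, for example, for shape-regular boxes of size $\sim H$. Let $\Sigma$ be the union of the elements that touch $\bigcup_l\Gamma_l$. Each of them touches a mesh face in $\bigcup_l\Gamma_l$. So for $h\le t\le1/\kappa$ at most $O((t/h)^2)$ of them meet a ball of radius $t$, and \eqref{eq:thin} holds.

\subsection{The two variants}
For $r\in V_h$, define a Hilbert norm by
\[
\|r\|_*^2=\sum_l\sup_{0\ne w\in V_h(\Omega_l)}\frac{|(r,E_lw)|^2}{\|w\|_{\imp,l}^2}+\kappa^{-4}\|\dv_hr\|_0^2 .
\]
Its evaluation takes one positive definite solve per subdomain and one solve with the nodal mass matrix. Replacing that matrix by its diagonal gives an equivalent norm and only changes constants below.

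Since $\kappa\delta\gtrsim1$, \eqref{eq:freeze} gives $\|D_l\phi\|_\kappa\lesssim\|\phi\|_{\kappa,\Omega_l}$. Writing $\phi=\sum_lD_l\phi$, we obtain
\begin{equation}\label{eq:dual}
|(r,\phi)|\lesssim\|r\|_*\|\phi\|_\kappa\qquad\forall\phi\in V_h .
\end{equation}
Testing with gradients shows that
\begin{equation}\label{eq:divA}
\dv_hAv=-k^2\dv_hv .
\end{equation}

For an integer $m\ge1$, put
\[
\mathcal P_m=\sum_{j=0}^{m-1}(-T_1)^j,\qquad V_0^{(m)}=\mathcal P_mV_0 .
\]
Then $V_0^{(1)}=V_0$ and $\dim V_0^{(m)}\le\dim V_0$. One application of $T_1$ needs only the local impedance solvers and the retained eigenfunctions. It widens a support by one layer of subdomains, so the coarse matrix becomes denser as $m$ grows. The smoothing of a coarse basis goes back to smoothed aggregation \cite{VMB}. Logarithmically many steps or layers are familiar from localized orthogonal decomposition \cite{KPY,LXZZ}, and minimal residual corrections from \cite{dS}.

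The \emph{minimal residual variant} is defined, for invertible $A$, by
\[
\widehat B_m^{-1}r=\BW r+z,\qquad z\in V_0^{(m)}\text{ minimizes }\|r-A(\BW r+z)\|_* .
\]
It is linear, and it applies the one-level preconditioner only once. The \emph{Galerkin variant} is defined, for $\epsilon>0$, by
\[
B_m^{-1}=(I-Q^{(m)}A)\mathcal P_m\BW+Q^{(m)},
\]
where $Q^{(m)}$ is defined like $Q_0$ with $V_0^{(m)}$ in place of $V_0$. Thus $B_1^{-1}=B^{-1}$.

\subsection{Convergence analysis}
We work in the graph norm
\[
\|v\|_X=\|v\|_\kappa+\kappa H\|Av\|_* .
\]
In this norm, a fixed tolerance makes $T_1$ small.

\begin{lemma}\label{lem:X}
For all $v,r\in V_h$,
\[
\|Sv\|_\imp\lesssim\|v\|_X,\qquad\|T_1v\|_X\lesssim\rho\Lambda^3\|Sv\|_\imp,\qquad\|\BW r\|_X\lesssim\Lambda^2\kappa H\|r\|_* .
\]
\end{lemma}
\begin{proof}
Assumption \ref{as:loc} gives
\begin{equation}\label{eq:locsol}
\|(A_l^{-1}E_l^*r)_l\|_\imp\lesssim\kappa H\|r\|_* .
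\end{equation}
By \eqref{eq:inv}, Theorem \ref{thm:layer} and \eqref{eq:divA},
\[
\|(R_lv)_l\|_\imp\lesssim\|v\|_\kappa+(\kappa/h)^{1/2}\|v\|_{0,\Sigma}\lesssim\|v\|_\kappa+\|Av\|_* .
\]
Together with \eqref{eq:locsol} for $r=Av$, this proves the first estimate.

By \eqref{eq:eig} and \eqref{eq:locsol}, $\|T_1v\|_\kappa\lesssim\rho\|Sv\|_\imp$ and $\|\BW r\|_\kappa\lesssim\kappa H\|r\|_*$. By \eqref{eq:inv}, \eqref{eq:ext}, \eqref{eq:divA} and an inverse estimate, $\|A\phi\|_*\lesssim(\kappa h)^{-1}\|\phi\|_\kappa$ for all $\phi\in V_h$. Hence $\|\phi\|_X\lesssim(H/h)\|\phi\|_\kappa$. If $h>c_0\ell$, then $H/h\lesssim\Lambda$, and the other two estimates follow.

Now let $h\le c_0\ell$, and note that $(\kappa\ell)^{-1}\sim\Lambda/(\kappa H)\lesssim\Lambda$. Consider any family $u=(u_l)$ such that
\begin{equation}\label{eq:fam}
a_l(u_l,w)=(r,E_lw)\qquad\text{for all }w\in V_h(\Omega_l)\text{ with }w_T|_{\Gamma_l}=0 .
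\end{equation}
Put $W_l=W_l(u_l)$ and $W^2=\sum_lW_l^2$. We shall prove that
\begin{equation}\label{eq:claim}
\|ADu\|_*\lesssim\frac{\Lambda^2}{\kappa H}W+\Lambda\|r\|_* .
\end{equation}
This suffices. For $u=(I-\Pi)Sv$ we take $r=0$, and $W\lesssim\rho\Lambda\|Sv\|_\imp$ by \eqref{eq:W} and \eqref{eq:eig}. For $u_l=A_l^{-1}E_l^*r$ we have $W\lesssim\kappa H\|r\|_*$ by \eqref{eq:locsol}.

\emph{Step 1: the divergence.} Let $\omega$ be $\chi_l$ or $\chi_l+\rho\psi_l$. In both cases $\omega$ vanishes in $\Omega\setminus\Omega_l$, and $g_K(\omega)\le2(\chi_{l,K}+\rho)/\ell$. Put $d_l=\kappa^{-2}\|\dv_hr\|_{0,\Omega_l}$, so that $\sum_ld_l^2\lesssim\|r\|_*^2$.

For $q\in Z_h^0$ let $q'=I_h(\omega q)$. Testing \eqref{eq:fam} with $\nabla q'$ gives $|(u_l,\nabla q')_{\Omega_l}|\lesssim d_l\|q\|_{0,\Omega_l}$. On each element,
\[
(D_\omega u_l,\nabla q)_K-(u_l,\nabla q')_K=((D_\omega-\omega_K)u_l,\nabla q)_K-(u_l,\nabla I_h((\omega-\omega_K)q))_K .
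\]
By \eqref{eq:freeze} and inverse estimates, this is $O(g_K(\omega)\|u_l\|_{0,K}\|q\|_{0,K})$. Hence
\begin{equation}\label{eq:divw}
|(D_\omega u_l,\nabla q)|\lesssim\big((\kappa\ell)^{-1}W_l+d_l\big)\|q\|_{0,\Omega_l}.
\end{equation}
Take $\omega=\chi_l$, sum over $l$ and use \eqref{eq:divA}. This bounds $\kappa^{-2}\|\dv_hADu\|_0$ by the right side of \eqref{eq:claim}.

\emph{Step 2: the layer.} Set $[\phi]_K^2=\|\phi\|_{\kappa,K}^2+(\kappa/h)\|\phi\|_{0,K\cap\Sigma}^2$, and take $\omega=\chi_l+\rho\psi_l$. By \eqref{eq:freeze}, $\|D_\omega u_l\|_\kappa\lesssim\Lambda W_l$. So Theorem \ref{thm:layer} and \eqref{eq:divw} give
\[
\sum_K[D_\omega u_l]_K^2\lesssim\Lambda^2W_l^2+d_l^2 .
\]
Since $[\phi]_K\lesssim h^{-1}\|\phi\|_{0,K}$, \eqref{eq:flat} and \eqref{eq:freeze} imply
\[
\ell\,g_K(\chi_l)[u_l]_K\le\omega_K[u_l]_K\lesssim[D_\omega u_l]_K+g_K(\omega)\|u_l\|_{0,K}.
\]
By finite covering, the numbers $\eta_K=\sum_{l:K\subset\Omega_l}g_K(\chi_l)[u_l]_K$ therefore satisfy
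\begin{equation}\label{eq:eta}
\Big(\sum_K\eta_K^2\Big)^{1/2}\lesssim\ell^{-1}\big(\Lambda W+\|r\|_*\big).
\end{equation}

\emph{Step 3: the local dual norms.} Testing \eqref{eq:fam} with $D_l\phi$ and summing over $l$, we find
\[
(ADu-r,\phi)=\sum_l\sum_{K\subset\Omega_l}c_{\chi_l}^K(u_l,\phi).
\]
Let $\phi=E_jw$. By \eqref{eq:comm}, an element $K\subset\Omega_j$ contributes at most $C\kappa^{-1}\eta_K\|w\|_{\kappa,K}$. An element $K\subset O_j$ lies in $\Sigma$. By the first line of \eqref{eq:comm} and by \eqref{eq:inv}, it contributes at most
\[
Ch^{-1}\sum_{l:K\subset\Omega_l}g_K(\chi_l)\|u_l\|_{0,K}\|\phi\|_{0,K}\lesssim(\kappa h)^{-1/2}\eta_K\|\phi\|_{0,K}.
\]
By \eqref{eq:ext}, $\|\phi\|_{0,O_j}\lesssim(h/\kappa)^{1/2}\|w\|_{\imp,j}$. Hence
\[
|(ADu-r,E_jw)|\lesssim\kappa^{-1}\Big(\sum_{K\subset\widetilde\Omega_j}\eta_K^2\Big)^{1/2}\|w\|_{\imp,j}.
\]
Summing the squares over $j$ and using \eqref{eq:eta} completes the proof of \eqref{eq:claim}.
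\end{proof}

\begin{theorem}\label{thm:fixed}
Let Assumptions \ref{as:cover}--\ref{as:flat} and \ref{as:area} hold. There is a constant $C_1$ such that, if $\theta:=C_1\rho\Lambda^3\le1/2$, the following estimates hold for every $m\ge1$.

{\rm(1)} If $\epsilon\ge0$ and $C(\Omega)<\infty$, then
\[
\|r-A\widehat B_m^{-1}r\|_*\lesssim\Big[\theta\Lambda^2+\theta^m\Big(1+\frac{C(\Omega)}{\kappa H}\Big)\Big]\|r\|_*\qquad\forall r\in V_h .
\]

{\rm(2)} If $\epsilon>0$, then
\[
\|I-B_m^{-1}A\|_\kappa\lesssim\theta^m\Big(1+\frac\kappa{\epsilon H}\Big)\Big(\frac Hh\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:X}, we can choose $C_1\ge1$ so that $\|T_1v\|_X\le\theta\|v\|_X$. From \eqref{eq:id} and $\mathcal P_m(I+T_1)=I-(-T_1)^m$ we get
\begin{equation}\label{eq:neu}
I-\mathcal P_m\BW A=(-T_1)^m-\mathcal P_mT_0 .
\end{equation}
The operator $\mathcal P_mT_0$ maps into $V_0^{(m)}$.

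(1) Let $v=A^{-1}r$. By \eqref{eq:dual}, $\|v\|_X\lesssim(C(\Omega)+\kappa H)\|r\|_*$. The function $z=-\mathcal P_mT_0v$ is admissible in the minimization, and \eqref{eq:neu} gives
\[
v-\BW r-z=(\mathcal P_m-I)\BW r+(-T_1)^mv .
\]
Therefore
\[
\kappa H\|r-A\widehat B_m^{-1}r\|_*\le2\theta\|\BW r\|_X+\theta^m\|v\|_X .
\]
The last estimate of Lemma \ref{lem:X} now proves (1).

(2) Let $v\in V_h$, $w=(-T_1)^mv$ and $P=Q^{(m)}A$. By \eqref{eq:neu}, $(I-B_m^{-1}A)v=w-Pw$. By \eqref{eq:coer} and \eqref{eq:dual},
\[
\|Pw\|_\kappa\lesssim\frac{\kappa^2}\epsilon\|Aw\|_*\le\frac\kappa{\epsilon H}\|w\|_X .
\]
Lemmas \ref{lem:X} and \ref{lem:S} give $\|w\|_X\lesssim\theta^m\|Sv\|_\imp\lesssim\theta^m(H/h)^{1/2}\|v\|_\kappa$. This proves (2).
\end{proof}

\begin{corollary}[GMRES convergence]\label{cor:fixed}
Let the assumptions of Theorem \ref{thm:fixed} hold, let $C(\Omega)<\infty$ and $\tau\in(0,1)$, and put $\Theta=1+C(\Omega)/(\kappa H)$. There are positive constants $\rho_0$, $m_0$ and $c$, which depend on $\tau$ but not on $\kappa,\epsilon,h,H$, with the following properties.

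{\rm(1)} Right-preconditioned GMRES with $\widehat B_m^{-1}$, in the inner product of $\|\cdot\|_*$, satisfies $\|r^j\|_*\le\tau^j\|r^0\|_*$ in each of these cases:
\begin{itemize}
\item[(i)] $m=1$, $\rho\le\rho_0$ and $\rho\log^6(e/\rho)\,\Theta\le c$;
\item[(ii)] $\rho\le\rho_0$ and $m\ge m_0+\log_2\Theta$.
\end{itemize}

{\rm(2)} If $\epsilon>0$, $\rho\le\rho_0$ and $m\ge m_0+\log_2\big[(1+\kappa/(\epsilon H))(H/h)^{1/2}\big]$, then $\|I-B_m^{-1}A\|_\kappa\le\tau$, and the conclusion of Corollary \ref{cor:gmres} holds for $B_m^{-1}$.
\end{corollary}
\begin{proof}
Since $\rho\Lambda^5\to0$ as $\rho\to0$, we can choose $\rho_0$ so that, for $\rho\le\rho_0$, we have $\theta\le1/2$ and the first term in Theorem \ref{thm:fixed}(1) contributes at most $\tau/2$. The other conditions make the terms containing $\theta^m$ at most $\tau/2$. Conclude as in Corollary \ref{cor:gmres}.
\end{proof}

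\begin{remark}
For $\epsilon>0$, \eqref{eq:coer} gives $\Theta\lesssim1+\kappa/(\epsilon H)$, which is $\sim\kappa^{\beta-\alpha}$ in the regime \eqref{eq:regime}. If $\epsilon\gtrsim\kappa$, then $\Theta\lesssim1+1/H$, so in part {\rm(1)} both $\rho$ and $m$ can be chosen independently of $\kappa$ and $h$. The same holds for $\epsilon=0$ whenever $C(\Omega)\lesssim\kappa$.
\end{remark}

\appendix
\section{Edge element functions determined by one face}
The following lemma was used in Step 2 of the proof of Theorem \ref{thm:sharp}.

\begin{lemma}\label{lem:app}
Let $F$ be a closed face of an element $K$. If all moments of $v\in V_h(K)$ that do not belong to $F$ vanish, then $\|v_T\|_{0,F}\lesssim h^{1/2}\|\curl v\|_{0,K}$.
\end{lemma}
\begin{proof}
By scaling to the reference element, it suffices to show that $\curl v=0$ implies $v_T|_F=0$. The moments are taken against polynomials of degree $p-1$ on edges, $p-2$ on faces and $p-3$ in $K$. Write $v=\nabla q$ with $q\in\mathbb P_p(K)$ and $q=0$ at the vertex opposite to $F$. By the edge moments, $q=0$ on the three edges through that vertex.

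Let $F'$ be another face, and let $E=F'\cap F$. Extend $\pi\in\mathbb P_{p-2}(E)$ to $F'$ so that it is constant along the in-plane normal $\mathbf n_E$ of $E$. The field $\pi\mathbf n_E$ is divergence-free, so the corresponding face moment gives $\int_Eq\pi=0$. As $q$ vanishes at the endpoints of $E$, it follows that $q|_E=0$. Thus $q=0$ on $\partial F'$. Integration by parts in the face moments now shows that $q$ is orthogonal to $\mathbb P_{p-3}(F')$, so $q|_{F'}=0$.

Finally, extend $\pi\in\mathbb P_{p-3}(F)$ so that it is constant along the normal $\mathbf n_F$. The interior moment against $\pi\mathbf n_F$ gives $\int_Fq\pi=0$. Since $q=0$ on $\partial F$, we conclude that $q|_F=0$.
\end{proof}

\end{document}
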